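\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the CEOs Recall Guarantee\\
for Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of Pham's recall guarantee for \emph{CEOs},
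a method for maximum inner product search that scores the data on the few
Gaussian projections where the query is most extreme. The original derivation
rests on limit theorems for concomitants of order statistics. Ours needs no limit
theorem. The CEOs score is exactly an inner product with a multiple of the query
plus independent Gaussian noise, and Markov's inequality shows that the multiple
is large. The constants of the theorem are unchanged. The proof also bypasses an
intermediate tail bound of the original derivation, which we show to be false by
a polylogarithmic factor.
\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we preprocess a set $\mX \subset \Rd$ of
$n$ points so that, when a query $\bq$ arrives, we can quickly report a point
$\bx \in \mX$ with
\[
\bx^\top \bq = \max_{\bv \in \mX} \bv^\top \bq \, .
\]
Rescaling the query does not change the answer, so we take $\|\bq\| = 1$.
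Pham~\cite{Pham20} (see also~\cite{Pham21}) introduced the CEOs method for this
problem. The main theorem of~\cite{Pham20} says that, under a gap condition, a
sublinear number of random projections suffices to rank $\bx$ above its
competitors. Its derivation passes through the asymptotic theory of concomitants
of extreme order statistics, which leads to our question:

\medskip
\emph{Can the same guarantee, with the same constants, be obtained from
elementary properties of the Gaussian distribution alone?}
\medskip

The answer is yes. We first recall the method and the guarantee.

\subsection{The CEOs score}

Fix a positive integer $s_0$. Draw $D \geq 2s_0$ independent standard Gaussian
vectors $\br_1, \ldots, \br_D \in \Rd$ and put $Q_i = \bq^\top \br_i$. Sort these
values as $Q_{(1)} > \cdots > Q_{(D)}$ (ties have probability zero), and let
$\br_{[j]}$ be the vector that produced $Q_{(j)}$. The \emph{score} of a point
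$\bv$ is
\[
S(\bv) = \bv^\top \bw \, , \qquad \text{where} \quad
\bw = \sum_{j=1}^{s_0} \left( \br_{[j]} - \br_{[D-j+1]} \right) .
\]
In the notation of~\cite{Pham20}, the \emph{concomitants} are
$X_{[j]} = \bx^\top \br_{[j]}$, and
$S(\bx) = \sum_{j=1}^{s_0} (X_{[j]} - X_{[D-j+1]})$. The query enters the score
only through the $2s_0$ selected indices, so the best-scoring points can be
tabulated in advance.

\subsection{The recall guarantee}

Write $\bv_\perp = \bv - (\bv^\top \bq)\bq$, so that
$\|\bv_\perp\| = \sqrt{\|\bv\|^2 - (\bv^\top \bq)^2}$. For each
\emph{competitor} $\by \in \mX \setminus \{\bx\}$, let
\[
\alpha_{\by} = \frac{\bx^\top \bq - \by^\top \bq}{\|\bx_\perp\| + \|\by_\perp\|} \, .
\]
If the denominator vanishes, then the numerator is positive and we set
$\alpha_{\by} = \infty$. For a constant $c > 1$, the hypotheses of the theorem
in~\cite[Section~4]{Pham20} are
\begin{equation}\label{eq:hyp}
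D = n^{1/c} \qquad \text{and} \qquad
\alpha_{\by}^2 > c/s_0 \ \text{ for every competitor } \by \, .
\end{equation}
(We allow $D$ to be rounded either way.) Its conclusion is that, for large $n$,
every competitor satisfies $\Pr{S(\bx) \geq S(\by)} \geq 1 - 1/n$. We call this
the \emph{pairwise} form. The search algorithm needs the \emph{simultaneous}
form, in which $\bx$ beats all competitors at once with probability at least
$1 - 1/n$. We prove both.

\subsection{Our contribution}

The idea is that sorting looks only at the components of the $\br_i$ along $\bq$.
It makes those components large for the selected vectors, and it leaves the
distribution of all other components unchanged. Thus $\bw$ is a long multiple of
$\bq$ plus ordinary Gaussian noise. Our results are as follows.
\begin{enumerate}
\item We prove the pairwise form for all $n$ above a threshold that depends only
on $c$ and $s_0$. We prove the simultaneous form for all $n$ above a threshold
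that also depends on the slack in the strict inequality of~\eqref{eq:hyp}.
The whole argument is in Section~\ref{sec:proof}.
\item We show in Section~\ref{sec:opt} that the dependence on the slack is not a
loss caused by our proof. It can be dropped in every fixed dimension, but in
unbounded dimension the simultaneous form is false without it.
\end{enumerate}
The ingredients are classical. The splitting of $\bw$ is a vector form of the
regression representation of concomitants~\cite{DG74}, which is also recalled
in~\cite{Pham20}. Weiss, Kochman and Wornell~\cite{WKW24} used conditioning and a
threshold in the same way for a single maximum, in a different problem.

\section{Preliminaries}

This section lists the two textbook facts that the proof uses. Let
$\varphi(t) = e^{-t^2/2}/\sqrt{2\pi}$ and $\tail(t) = \int_t^\infty \varphi$.

\medskip\noindent\textbf{Gaussian tails:} For $t \geq 0$,
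\begin{equation}\label{eq:tail}
\varphi(t+1) \leq \tail(t) \leq e^{-t^2/2} \, .
\end{equation}
The left inequality comes from integrating over $[t, t+1]$ only. The right one
is the Chernoff bound.

\medskip\noindent\textbf{Gaussian vectors:} If $\br$ is a standard Gaussian vector
in $\Rd$, then $\bq^\top \br \sim N(0,1)$, the vector $\br_\perp$ is standard
Gaussian in the hyperplane $\bq^\perp$, and the two are independent. A sum of $s$
independent standard Gaussian vectors, taken with fixed signs, is $\sqrt{s}$ times
a standard Gaussian vector.

\section{Proof of the Recall Guarantee}\label{sec:proof}

This section derives the theorem in three steps. Assume~\eqref{eq:hyp}. Since
$\mX$ is finite, there is a real number $\alpha > \sqrt{c/s_0}$ with
$\alpha_{\by} \geq \alpha$ for every competitor. Put $L = \sqrt{2 \ln D}$ and
$t = L - 2$, and take $n$ large enough that $t > 0$ and $D \geq 2s_0$.

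\medskip\noindent\textbf{The noise is exactly Gaussian:}
Condition on $Q_1, \ldots, Q_D$. This fixes the $2s_0$ indices and signs that
appear in $\bw$, while the vectors $(\br_i)_\perp$ remain independent and standard
Gaussian in $\bq^\perp$. Therefore
\begin{equation}\label{eq:split}
\bw = T \bq + \sqrt{2s_0} \, \bg \, , \qquad
T = \sum_{j=1}^{s_0} \left( Q_{(j)} - Q_{(D-j+1)} \right) ,
\end{equation}
where $\bg$ is standard Gaussian in $\bq^\perp$ and independent of
$Q_1, \ldots, Q_D$.

\medskip\noindent\textbf{The signal is large:}
Let $N$ count the indices with $Q_i > t$. It is binomial with parameters $D$ and
$p = \tail(t)$. By~\eqref{eq:tail},
$Dp \geq D\varphi(L-1) = e^{L}/\sqrt{2\pi e} \geq e^L/5$. Markov's inequality gives
\[
\Pr{N < s_0} \leq 2^{s_0 - 1} \, \E{2^{-N}} = 2^{s_0-1} (1 - p/2)^D
\leq 2^{s_0-1} \exp\left(-e^L/10\right) .
\]
The same bound holds for the number of indices with $Q_i < -t$. If both counts
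are at least $s_0$, then $T \geq 2s_0 t$. Since $\ln n = \Theta(L^2) = o(e^L)$,
\begin{equation}\label{eq:signal}
\Pr{T < 2s_0 t} \leq 2^{s_0} \exp\left(-e^L/10\right) = n^{-\omega(1)} \, .
\end{equation}

\medskip\noindent\textbf{The signal beats the noise:}
For a competitor $\by$, let $\bz = \bx - \by$. Then $\bz^\top \bq > 0$, and the
triangle inequality gives
$\|\bz_\perp\| \leq \|\bx_\perp\| + \|\by_\perp\| \leq \bz^\top \bq / \alpha$.
By~\eqref{eq:split},
\begin{equation}\label{eq:diff}
S(\bx) - S(\by) = T \, \bz^\top \bq + \sqrt{2s_0} \; \bz_\perp^\top \bg \, .
\end{equation}
Given any value $T \geq 2s_0 t$, this is a normal variable with mean at least
$2s_0 t \, \bz^\top \bq$ and standard deviation at most
$\sqrt{2s_0} \, \bz^\top \bq / \alpha$. By~\eqref{eq:tail}, it is nonpositive with
probability at most $e^{-s_0 \alpha^2 t^2}$.

Now $t^2 = (2 - o(1)) (\ln n)/c$. Write $\gamma = s_0 \alpha^2 / c > 1$. For any
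set $Y$ of competitors, the union bound and~\eqref{eq:signal} give
\begin{equation}\label{eq:main}
\Pr{S(\by) \geq S(\bx) \text{ for some } \by \in Y}
\leq n^{-\omega(1)} + |Y| \, n^{-(2 - o(1))\gamma} \, ,
\end{equation}
where the $o(1)$ and $\omega(1)$ terms depend only on $n$, $c$ and $s_0$.
For $|Y| = 1$, the right side is at most $n^{-2+o(1)}$, uniformly in $\gamma > 1$.
For $|Y| = n - 1$, it is $o(1/n)$ for each fixed $\gamma > 1$, because
$1 - 2\gamma < -1$. This completes the proof of the following theorem.

\begin{theorem}\label{thm:main}
Fix $c > 1$ and a positive integer $s_0$. Let $\bx$ maximize the inner product with
the unit query $\bq$ over a set $\mX \subset \Rd$ of $n$ points, and
assume~\eqref{eq:hyp}.
\begin{enumerate}
\item[(a)] If $n \geq n_0(c, s_0)$, then every $\by \in \mX \setminus \{\bx\}$
satisfies
\[
\Pr{S(\bx) > S(\by)} \geq 1 - 1/n \, .
\]
\item[(b)] Let $\alpha$ be any real number with
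$\sqrt{c/s_0} < \alpha \leq \min_{\by} \alpha_{\by}$. If
$n \geq n_1(c, s_0, \alpha)$, then
\[
\Pr{S(\bx) > S(\by) \text{ for all } \by \in \mX \setminus \{\bx\}} \geq 1 - 1/n \, .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison with the original derivation:}
The argument of~\cite{Pham20} invokes the asymptotic normality and asymptotic
independence of extreme concomitants~\cite{DG74}. Both are replaced by the
identity~\eqref{eq:split}. It also needs the limiting mean and variance of a
Gaussian maximum, which are replaced by the one-sided bound~\eqref{eq:signal}.
It must account for the correlation between the concomitants of $\bx$ and $\by$,
which does not arise once we project the single vector $\bx - \by$. Finally, it
applies the Chernoff bound to the limiting normal law to claim
\begin{equation}\label{eq:old}
\Pr{S(\by) \geq S(\bx)} \leq D^{-2 s_0 \alpha_{\by}^2} \, .
\end{equation}
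Convergence in distribution does not control such small probabilities, and we
will see that~\eqref{eq:old} can fail. Our tail bounds are applied to the actual
distributions at finite $D$.

\section{Optimality of the Simultaneous Guarantee}\label{sec:opt}

This section is not needed for Theorem~\ref{thm:main}. It examines part~(b) when
$\alpha$ may tend to $\sqrt{c/s_0}$ as $n$ grows. In that case~\eqref{eq:main}
still bounds the failure probability by $n^{-1+o(1)}$. Whether this improves to
$1/n$ depends on the dimension. Implied constants below depend only on $c$ and
$s_0$.

\subsection{Low dimensions}

Suppose that $T \geq 2s_0 t$ and that some competitor has $S(\by) \geq S(\bx)$.
By~\eqref{eq:diff} and the Cauchy--Schwarz inequality,
\[
\|\bg\|^2 \geq 2 s_0 \alpha^2 t^2 \geq 2ct^2 = (4 - o(1)) \ln n \, .
\]
Since $\E{e^{\|\bg\|^2/3}} = 3^{(d-1)/2}$, Markov's inequality
and~\eqref{eq:signal} bound the failure probability by
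$n^{-\omega(1)} + 3^{d/2} \, n^{-4/3 + o(1)}$. As $(\ln 3)/4 < 1/3$, we obtain
the following.

\begin{proposition}
If $d \leq (\ln n)/2$, then Theorem~\ref{thm:main}(b) holds with a threshold $n_1$
that depends only on $c$ and $s_0$.
\end{proposition}

\subsection{High dimensions}

Let $d = n$, and let $\bq, \be_1, \ldots, \be_{n-1}$ be an orthonormal basis.
Define $\alpha > 0$ by $\alpha^2 = (c/s_0)(1 + 1/\ln n)$, put
$\theta = 2 \arctan \alpha$, and take the unit vectors
\[
\bx = \bq \, , \qquad
\by_j = \bq \cos\theta + \be_j \sin\theta \quad (1 \leq j < n) \, .
\]
Every competitor has $\alpha_{\by_j} = (1 - \cos\theta)/\sin\theta = \alpha$, so
\eqref{eq:hyp} holds with $D = n^{1/c}$. By~\eqref{eq:diff},
\[
S(\bx) - S(\by_j) = \left( \alpha T - \sqrt{2s_0} \, g_j \right) \sin\theta \, ,
\]
where the $g_j = \be_j^\top \bg$ are standard normal and independent of each other
and of $Q_1, \ldots, Q_D$.

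Choose $u$ with $\tail(u) = 1/(4D)$. With probability at least $1/2$, all
$|Q_i| \leq u$, and hence $T \leq 2s_0 u$. On this event, $\by_j$ strictly outscores
$\bx$ whenever $g_j > \sqrt{2s_0} \, \alpha u$. We use the standard estimate
$\tail(v) = \Theta(e^{-v^2/2}/v)$ for $v \geq 1$~\cite{Gordon41}. It gives
$e^{-u^2/2} = \Theta(u/D)$ and $u^2 = \Theta(\ln n)$, and then
\[
\beta := \tail\left(\sqrt{2s_0} \, \alpha u\right)
= \Theta\left( \frac{e^{-cu^2} \, e^{-cu^2/\ln n}}{u} \right)
= \Theta\left( \frac{u^{2c-1}}{D^{2c}} \right)
= \Theta\left( \frac{(\ln n)^{c - 1/2}}{n^2} \right) .
\]
A given competitor therefore outscores $\bx$ with probability at least $\beta/2$.
For large $n$ this contradicts~\eqref{eq:old}, whose right side is $O(n^{-2})$.
By independence, some competitor outscores $\bx$ with probability at least
$\frac{1}{2}\left(1 - (1-\beta)^{n-1}\right) = \Theta(n\beta)$. We have proved the
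following.

\begin{proposition}
Fix $c > 1$ and $s_0$. For every large $n$, there is an instance on the unit sphere
of $\mathbb{R}^n$ that satisfies~\eqref{eq:hyp} and has
\[
\Pr{S(\by) > S(\bx) \text{ for some } \by \in \mX}
= \Omega\left( (\ln n)^{c - 1/2} / n \right) .
\]
Hence the threshold in Theorem~\ref{thm:main}(b) cannot be made independent of both
$\alpha$ and $d$.
\end{proposition}

\section{Related Work}

The score, the quantity $\alpha_{\by}$, the theorem, and the plan of combining a
pairwise tail bound with a union bound are due to Pham~\cite{Pham20}. The limiting
normal law behind that derivation was later reused for locality-sensitive
filtering~\cite{PL22}, density-based clustering~\cite{XP24} and routing in
similarity graphs~\cite{LXI24}. Aum\"uller, Boninsegna and Silvestri~\cite{ABS25}
use concomitants and extreme value theory to analyze filters for private range
counting. Lu, Xiao and Ishikawa~\cite{LXI25} point to the reliance on
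$D \to \infty$ as a limitation of the CEOs analysis. They change the projections
to a randomly rotated set of unit vectors, and compute the exact law of one
projection given its angle to the query. We keep the original projections and
score. We are not aware of an earlier proof of Theorem~\ref{thm:main} that avoids
the limit theory.

The closest arguments come from distributed estimation. Hadar and
Shayevitz~\cite{HS19} estimate a correlation from the concomitant of a maximum,
which they write as a multiple of the maximum plus independent noise. Weiss,
Kochman and Wornell~\cite{WKW24} bound the error of a related time-delay estimator.
They condition on the maximum, take a union bound over the wrong delays, and
discard the event that the maximum falls below a threshold.
Section~\ref{sec:proof} follows this pattern for $2s_0$ extremes and an arbitrary
point set. Thresholds on Gaussian projections are also standard in
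locality-sensitive filtering~\cite{ALRW17,Christiani17}, where they are part of
the data structure. Here the threshold appears only in the analysis.

\section{Conclusions}

CEOs ranks the data by their exact inner products with the noisy query
$T\bq + \sqrt{2s_0}\,\bg$. A binomial count shows that $T$ is large, and a Gaussian
tail bound controls $\bg$. These steps prove the recall guarantee with its original
constants, in both the pairwise and the simultaneous form, without the limit theory
of concomitants.

\end{document}
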